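# Data Rates for Element-wise Quantization without Coordinate Transformations under Heavy Denial-of-Service Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum-rate schemes for stabilization under Denial-of-Service (DoS) attacks transform the state before quantizing it element by element. We ask what happens when the $p$ measured outputs are instead quantized directly and simultaneously, by scalar quantizers whose thresholds adapt to all previously delivered data. We consider stabilizable, noise-free linear plants with a known initial bound and independent outputs, and our results hold for almost every dynamic matrix. Let $a_1\ge a_2\ge\cdots$ be the growth rates of the unstable modes in bits per sample, and let $s$ be the fraction of transmissions guaranteed by the DoS frequency and duration constraints. With equal rates, the number of bits needed per output is

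$$\frac{a_1+a_{p+1}+a_{2p+1}+\cdots}{s}+O\Big(\log\frac2s\Big).$$

Thus only every $p$-th eigenvalue counts as $s\to0$. Uniform quantizers attain this rate. No choice of thresholds does better, provided the fixed offsets in the DoS constraints exceed explicit values. For unequal rates we give a necessary condition, which determines the rate region to the same accuracy when there are two unstable modes. Finally, modulo quantizers recover, to leading order, the total rate of the schemes that use transformations.

## I. Introduction

Cyber-physical systems close their feedback loops over networks that have finite bandwidth and can be jammed. These two limitations interact: the fewer packets an attacker lets through, the more information each packet has to carry.

Without attacks, the data rate needed for stabilization is the sum of the unstable growth rates of the plant [1], [2]. For DoS attacks constrained in frequency and duration [3], Feng, Cetinkaya, Ishii, Tesi and De Persis [4] showed that it suffices to divide each growth rate by the guaranteed fraction of successful transmissions; see also [5], [6]. Their quantizer acts on each element separately, but only after two transformations. The first brings the plant to Jordan form, and the second cancels the rotation of the complex modes. Both act on the unquantized state.

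It is natural to ask how many bits these transformations save. A bank of converters attached directly to the sensors cannot perform them, although its thresholds can be computed digitally from past packets.

Direct element-wise quantization is used in [7] and, under DoS, in [8], [9]. These works give sufficient conditions in terms of matrix norms. Adaptive quantization of a scalar output is studied in [10], and threshold selection for set-membership estimation in [11]. Exact rate regions for several sensors are known when each sensor may process its analog measurements [12], and binning reduces the rates of decentralized sensors [13]. To our knowledge, matching bounds have not been obtained for a bank of threshold quantizers on a coupled plant.

In this paper we obtain such bounds in the regime of heavy attacks, for almost every plant. The answer is in general larger than the one suggested by volume counting. The reason is that a long, thin uncertainty set looks long to every sensor. All sensors then spend their bits on the same direction, and none can use what the others are reporting at that instant. We show that a sorting recursion for $n$ numbers describes this effect, up to a logarithmic number of bits per packet, for all choices of thresholds.

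Two known ideas enter the proof. One is the approximation of generic determinants by optimal assignments, as in [14]. The other is the use of a basis of maximal volume, as in [15].

Section II presents the framework and the contribution. Section III develops the recursion and proves the main result. Section IV treats unequal bit rates and modulo quantizers. Section V gives an example, and Section VI concludes.

**Notation.** Logarithms are in base 2, and $a^+=\max\{a,0\}$. The Euclidean unit ball of the space under consideration is $\mathbb B$. For a set $X$, we write $X-X=\{x-x':x,x'\in X\}$. A *constant*, including one implied by $O(\cdot)$, may depend only on the quantities $A,C,\Delta,\eta,\kappa$ introduced below.

## II. Framework

### A. System description

Consider

$$\dot x=Ax+Bu,\qquad y_l=C_lx,\quad l=1,\dots,p,\qquad \|x(0)\|\le1, \tag{1}$$

where $x\in\mathbb R^n$ and the rows $C_l$ of $C$ are linearly independent. The pair $(A,B)$ is stabilizable, and we fix $K$ such that $A+BK$ is Hurwitz. Transmissions are attempted at $t_k=k\Delta$, and $F:=e^{A\Delta}$.

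Order the eigenvalues $\lambda_i$ of $A$ by decreasing real part, with multiplicity, and put

$$a_i:=\Delta\,\mathrm{Re}\,\lambda_i\,\log e .$$

Let $\nu\ge1$ be the number of positive $a_i$. For $q\ge1$ define

$$b_q:=\sum_{j\ge0:\ jq+1\le\nu}a_{jq+1}. \tag{2}$$

In particular, $b_1$ is the usual sum of the unstable growth rates.

A *threshold scheme* with nonnegative integer rates $R_1,\dots,R_p$ works as follows.

- Before $t_k$, each sensor $l$ is given a partition of $\mathbb R$ into at most $2^{R_l}$ intervals. The partitions are arbitrary functions of the earlier losses and the earlier delivered packets.
- The packet sent at $t_k$ lists, for each $l$, the interval containing $y_l(t_k)$. It is either lost, or delivered and acknowledged without delay.
- The input is an arbitrary causal function of the losses and the delivered packets.

A scheme is *stabilizing* if $x(t)$ converges to zero exponentially, uniformly over the initial states in (1) and the attacks of Section II-C.

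### B. Regular plants

We exclude plants in which certain determinants suffer extreme cancellation. Call $(A,C)$ *regular* if the following two conditions hold.

1. The eigenvalues of $A$ are simple, and the eigenvectors satisfy $C_lv_i\ne0$ for all $l,i$.
2. There is a constant $c_0$ with the following property. Let $d\in\{\nu,n\}$ and $N\ge2$, and take $d$ distinct pairs $(l_r,\alpha_r)\in\{1,\dots,p\}\times\{0,\dots,N\}$. Then

$$\Big|\det\big[C_{l_r}F^{-\alpha_r}v_i\big]_{r,i=1}^d\Big|\ \ge\ N^{-c_0}\max_{\pi}\prod_{r=1}^d\big|C_{l_r}F^{-\alpha_r}v_{\pi(r)}\big|, \tag{3}$$

where $\pi$ ranges over the permutations of $\{1,\dots,d\}$.

**Lemma 1.** For every $\Delta>0$ and every $C$ of full row rank, $(A,C)$ is regular for Lebesgue-almost every $A$.

*Proof.* See the Appendix. ∎

This includes the full-state case $C=I$.

### C. Time-constrained DoS

We use the model of [3], [4]. An attempt fails if it falls in one of the sets $\{h_i\}\cup[h_i,h_i+\tau_i)$, where $h_i\ge0$. Let $n(\tau,t)$ count the $h_i$ in $[\tau,t]$, and let $|\Xi(\tau,t)|$ be the time under DoS in that interval.

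**Assumption 1 (frequency).** $n(\tau,t)\le\eta+(t-\tau)/\tau_D$ for all $t\ge\tau\ge0$.

**Assumption 2 (duration).** $|\Xi(\tau,t)|\le\kappa+(t-\tau)/T$ for all $t\ge\tau\ge0$.

Here $\eta,\kappa\ge0$, and $\tau_D>0$ and $T>1$ are finite. Throughout,

$$s:=1-\frac1T-\frac\Delta{\tau_D}>0,\qquad \Lambda:=\log\frac2s,\qquad \sigma:=\eta+\frac\kappa\Delta .$$

For lower bounds, the offsets must let the attacker use its budget. There we assume

$$\eta\ge3,\qquad \kappa\ge\tau_D+5\Delta. \tag{4}$$

Part (i) of the next lemma is a form of [4, Lemma 3].

**Lemma 2.**

(i) Any $N$ consecutive attempts include at least $sN-\sigma$ successes.

(ii) Under (4), some admissible attack separates consecutive successes by at least $g+1$ sampling periods, where $g:=1/s-2\kappa/\Delta$.

*Proof.* (i) If the attempt at $t_k$ fails, then either some $h_i$ lies in $(t_k-\Delta,t_k]$, or all of that interval is under DoS. The two assumptions therefore bound the number of failures by $\eta+N\Delta/\tau_D+\kappa/\Delta+N/T$.

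(ii) Let $\phi=\Delta/\tau_D$. For $i\ge0$ put

$$f_i=\lfloor i(1-s)/\phi\rfloor,\qquad k_i=f_i+\lfloor is/\phi\rfloor,$$
$$h_i=k_i\Delta,\qquad \tau_i=(f_{i+1}-f_i-1+2^{-i-1})\Delta .$$

Since $1-s\ge\phi$, we have $f_{i+1}-f_i\ge1$. The DoS intervals are disjoint, and the $i$-th blocks exactly $f_{i+1}-f_i$ attempts. Also $i/\phi-2<k_i\le i/\phi$, which gives Assumption 1 with offset $1+2\phi\le3$.

Let $G(t)=|\Xi(0,t)|-t/T$. Since $|\Xi(0,h_i)|=(f_i-i+1-2^{-i})\Delta$, we have $-\Delta<G(h_i)<3\Delta$. On $[h_i,h_{i+1}]$, the function $G$ first increases by at most $\tau_i<\tau_D+\Delta$ and then decreases. Its oscillation is thus at most $\tau_D+5\Delta$, which gives Assumption 2.

Exactly $\lfloor is/\phi\rfloor$ successes precede attempt $k_i$. The index of the $m$-th success therefore lies in $[k_{i-1},k_i)$ with $i=\lceil m\phi/s\rceil$, hence in $(m/s-1/\phi-2,\ m/s+1/\phi)$. Consecutive indices differ by more than $1/s-2/\phi-2\ge g+1$. ∎

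### D. Literature review

In our notation, the result for transformed coordinates reads as follows.

**Theorem 1** ([4, Theorem 2]). Suppose that the encoder measures $x$ and quantizes the elements of its prediction error in rotating Jordan coordinates. Give the element associated with $\lambda_i$ more than $a_i/s$ bits whenever $a_i\ge0$. Then the state converges exponentially under every attack satisfying Assumptions 1 and 2.

The packet size is thus $b_1/s+O(1)$, which is our benchmark. The scheme of [8] quantizes the outputs directly, with equal rates. For observable plants, in a discrete-time DoS model, it tolerates any loss fraction below one if the rate is large enough. It does not determine how large the rate must be.

### E. Paper contribution

The following statements hold for regular plants, with errors of $O(\Lambda)$ bits. The lower bounds assume (4).

1. With equal rates, the minimum rate per sensor of a threshold scheme is $b_p/s$ (Theorem 2).
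2. With unequal rates and $p,\nu\ge2$, either one sensor carries the whole rate $b_1/s$, or two sensors each carry $a_1/s$. For $\nu=2$ this condition is also sufficient (Theorem 3).
3. With modulo quantizers, any division of $b_1/s$ bits among the sensors is sufficient (Theorem 4).

## III. Quantization without transformations

In Sections III and IV, $(A,C)$ is regular.

### A. Dynamics of the quantization range

Fix $d\in\{\nu,n\}$, and let $\mathcal X_d$ be the real invariant subspace associated with $\lambda_1,\dots,\lambda_d$. We record past measurements in a list $\mathcal L$ of entries $(l,\alpha,\epsilon)$ with distinct pairs $(l,\alpha)$. An entry stands for a reading of sensor $l$, taken $\alpha$ periods ago with accuracy $2^\epsilon$. Define the symmetric convex set

$$P(\mathcal L):=\{x\in\mathcal X_d:\ |C_lF^{-\alpha}x|\le2^{\epsilon}\ \text{ for all }(l,\alpha,\epsilon)\in\mathcal L\}.$$

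Along with the list we keep numbers $J_1\ge\dots\ge J_d$, all equal to $+\infty$ for the empty list. There are two operations.

- **Aging.** Increase every $\alpha$ by one, and replace each $J_i$ by $J_i+a_i$. This preserves the order of the $J_i$ and replaces $P(\mathcal L)$ by $FP(\mathcal L)$.
- **Insertion.** Add an entry $(l,0,\epsilon)$, and replace $J$ by the $d$ smallest of $J_1,\dots,J_d,\epsilon$, in decreasing order.

Let $\mathcal L_0$ be obtained from the empty list by inserting $(1,0,0)$ and aging, $d$ times. Its vector $J^0$ is finite. By (3), $P_0:=P(\mathcal L_0)$ is a bounded neighborhood of the origin in $\mathcal X_d$.

The recursion for $J$ solves an assignment problem. Let the cost of matching an entry $(l,\alpha,\epsilon)$ to mode $i\le d$ be $\epsilon+\alpha a_i$. Let $\Omega_j$ be the least total cost of matching $j$ distinct entries to $j$ distinct modes. We set $\Omega_0=0$, and $\Omega_j=+\infty$ if there are fewer than $j$ entries.

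**Lemma 3.** For $1\le j\le d$, $\ \Omega_j=J_d+J_{d-1}+\dots+J_{d-j+1}$.

*Proof.* The identity holds for the empty list. Since ages are nonnegative, the minimum defining $\Omega_j$ can always be restricted to the modes $d-j+1,\dots,d$. Aging therefore adds $a_{d-j+1}+\dots+a_d$ to both sides.

An entry of age zero costs $\epsilon$ for every mode. Insertion therefore replaces $\Omega_j$ by $\min\{\Omega_j,\Omega_{j-1}+\epsilon\}$. This is the sum of the $j$ smallest of $J_1,\dots,J_d,\epsilon$. ∎

The next lemma shows that $J$ describes the size of $P(\mathcal L)$. Part (b) says that the set looks long to every sensor that has not just been read.

**Lemma 4.** There is a constant $c_1>0$ with the following property. Let $N\ge2$ and $E:=c_1\log N$. Let $\mathcal L$ arise from $\mathcal L_0$ by insertions and at most $N$ agings. Then:

(a) $2^{J_d-E}\,\mathbb B\subseteq P(\mathcal L)\subseteq2^{J_1+E}\,\mathbb B$, and $|C_lx|\le2^{J_1+E}$ on $P(\mathcal L)$ for every $l$.

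(b) If $\mathcal L$ has no entry of the form $(l,0,\epsilon)$, then some $x\in P(\mathcal L)$ satisfies $|C_lx|\ge2^{J_1-E}$.

*Proof.* Let $\mathcal U$ consist of the functionals $\psi=2^{-\epsilon}C_lF^{-\alpha}$ on $\mathcal X_d$ given by the entries. They satisfy

$$|\psi v_i|=|C_lv_i|\,2^{-(\epsilon+\alpha a_i)}. \tag{5}$$

Write $[\psi_1,\dots,\psi_d]=|\det(\psi_rv_i)|$. For a real linear functional $\varphi$, put

$$D=\max_{\psi_r\in\mathcal U}[\psi_1,\dots,\psi_d],\qquad D(\varphi)=\max_{\psi_r\in\mathcal U}[\varphi,\psi_2,\dots,\psi_d].$$

All ages are at most $N+d$. The expansion of the determinant, together with (3) and (5), gives

$$\log D=-\Omega_d+O(\log N),\qquad D(\varphi)\le O(1)\,\|\varphi\|\,2^{-\Omega_{d-1}}. \tag{6}$$

In case (b), the pair $(l,0)$ differs from all pairs in the list. So (3) also gives

$$\log D(C_l)\ge-\Omega_{d-1}-O(\log N). \tag{7}$$

Choose $\psi_1,\dots,\psi_d$ attaining $D$, and write $\varphi=\sum_r\beta_r\psi_r$. By Cramer's rule, $|\beta_r|\le D(\varphi)/D$. By linearity of the determinant in its first row, $D(\varphi)\le dD\max_r|\beta_r|$. Every member of $\mathcal U$ has coefficients of modulus at most one in this basis, so the dual basis vectors belong to $P(\mathcal L)$. Consequently,

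$$\frac{D(\varphi)}{dD}\le\max_r|\beta_r|\le\max_{x\in P(\mathcal L)}|\varphi x|\le\sum_r|\beta_r|\le\frac{d\,D(\varphi)}{D}.$$

Lemma 3 gives $\Omega_d-\Omega_{d-1}=J_1$. Hence (6) and (7) prove (b) and the upper bounds in (a).

Finally, (5) gives $\|\psi\|\le O(1)\,2^{-\Omega_1}=O(1)\,2^{-J_d}$ for all $\psi\in\mathcal U$. This proves the remaining inclusion. ∎

### B. An overflow-free uniform quantizer

We first record an elementary estimate.

**Lemma 5.** Let $b>0$ and $R'=b/s+1$. Suppose that at most $n$ real numbers evolve as follows under an admissible attack.

- At each success, the currently largest number is lowered, one or several times, by nonnegative amounts totaling $R'$.
- After each attempt, the numbers change by amounts whose positive parts total at most $b$.

Let $W_0$ be the sum of the positive parts of the initial numbers. After $N$ attempts, the largest number is at most

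$$W_0+(n+\sigma+1)R'-sN/n .$$

*Proof.* At time $k$, add $sk/n$ to each number, and let $W$ be the sum of the positive parts. The change after an attempt raises $W$ by at most $b+s=sR'$.

A success lowers $W$ by $R'$, unless the largest shifted number is below $R'$ at one of the lowering steps. In that exceptional case, $W\le nR'$ after the success.

Apply Lemma 2(i) to the attempts after the last exceptional success, or to all attempts if there is none. This gives $W\le W_0+(n+\sigma+1)R'$ at time $N$. ∎

**Proposition 1.** There is a constant $c$ such that the following holds for $1\le q\le p$. If $q$ sensors have rates at least $b_q/s+c\Lambda$, then a stabilizing threshold scheme exists. Its quantizers are uniform and never overflow.

*Proof.* Use only these $q$ sensors. Take $d=n$ and $R'=b_q/s+1$. Divide time into blocks of $N=\lceil c_2/s^2\rceil$ attempts, where the constant $c_2\ge2$ is chosen below independently of $c$. Then $E=O(\Lambda)$, and we take $c$ so large that the $q$ rates are at least $R'+E$.

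*The scheme.* Suppose that, at the start of a block, the state is known to lie in $\hat x+(\varrho/2)P_0$. For the first block this holds with $\hat x=0$ and $\varrho$ large. Reset the list to $\mathcal L_0$. Let $X$ be the set of current states compatible with this information, the input, and the packets delivered in the block. We maintain

$$X-X\subseteq\varrho P(\mathcal L). \tag{8}$$

By Lemma 4(a), $C_lX$ lies in a known interval of length $\varrho2^{J_1+E}$. Sensor $l$ quantizes this interval uniformly, so its cells have length at most $\varrho2^{J_1-R'}$.

At a success, insert $(l,0,J_1-R')$ for each of the $q$ sensors, where $J_1$ is the value before these insertions. After every attempt, age the list. Both operations preserve (8), since all states in $X$ receive the same input.

*Decay of $J_1$.* Follow the numbers $J_1,J_{q+1},J_{2q+1},\dots$. At a success, $q$ copies of $J_1-R'$ are merged into the sorted vector $J$, in consecutive positions. Exactly one of these positions is congruent to 1 modulo $q$. Each old number either keeps its position or moves by $q$. The first $q$ positions are then deleted.

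The net effect on the numbers we follow is that the largest is lowered by $R'$. Aging changes them by amounts whose positive parts total $b_q$. By Lemma 5, at the end of the block,

$$J_1\le O(1/s)-sN/n .$$

For $c_2$ large enough, Lemma 4(a) then gives $P(\mathcal L)\subseteq P_0/4$ for every $s\in(0,1)$. By (8), $X\subseteq\hat x+(\varrho/4)P_0$ for any choice of $\hat x\in X$. The next block can therefore start with $\varrho/2$ in place of $\varrho$.

*Control.* Within each block, let $\dot{\hat x}=A\hat x+Bu$ and $u=K\hat x$. The blocks have equal length and $\varrho$ is halved after each. Hence $\hat x-x$ decays exponentially, uniformly over attacks and initial states. So does $x$, because $\dot x=(A+BK)x+BK(\hat x-x)$. ∎

### C. A lower bound for arbitrary thresholds

Given $r=(r_1,\dots,r_p)$ with nonnegative entries, start from $i_0=1$ and $z_0=0$. As long as $i_j\le\nu$, define

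$$z_{j+1}=z_j+a_{i_j},\qquad i_{j+1}=i_j+\#\{l:\ r_l\ge z_{j+1}\}. \tag{9}$$

Each step adds the current growth rate to a running sum. It then advances by as many modes as there are sensors whose rate reaches that sum. We say that $r$ *covers the unstable modes* if some $i_j$ exceeds $\nu$.

**Proposition 2.** There is a constant $c$ such that the following holds under (4). If the vector with entries $r_l=s(R_l+c\Lambda)$ does not cover the unstable modes, then every threshold scheme satisfies

$$\sup_{\|x(0)\|\le1}\ \sup_{t\ge0}\|x(t)\|=\infty$$

under the attack of Lemma 2(ii).

*Proof.* Since $r$ does not cover, there is $m\ge0$ with

$$1=i_0<\dots<i_m=i_{m+1}\le\nu.$$

In particular, $r_l<z_{m+1}\le b_1$ for all $l$.

Take $d=\nu$, and divide time into blocks of $N=\lceil c_3/s^2\rceil$ attempts. Since $E=c_1\log N$, we can choose the constant $c_3\ge2$ so that, for all $s\in(0,1)$,

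$$2^{\,J^0_\nu+sa_\nu N-b_1/s-E}\,\mathbb B\supseteq4P_0. \tag{10}$$

With $g$ as in Lemma 2, we have $gr_l\ge R_l+c\Lambda-2\kappa b_1/\Delta$. We can therefore choose $c>0$ so that

$$gr_l\ge R_l+E+\log(2Np^2)\qquad\text{for all }l. \tag{11}$$

This also shows that $g>0$.

In each block, start from $\mathcal L_0$ and age the list after every attempt. At a success, insert $(l,0,\epsilon_l)$ for all $l$, where $\epsilon_l=J_1-gr_l$ and $J_1$ is the value before these insertions.

*Step 1: the set $P(\mathcal L)$ grows.* After $k$ agings in the block, put

$$Y_i=J_i-J^0_\nu-sa_\nu k.$$

Initially $Y_i\ge0$. Each aging raises $Y_i$ by at least $(1-s)a_i$. Between two successes, $Y_i$ thus rises by at least $(g+1)(1-s)a_i\ge ga_i$.

We claim that, just before each success,

$$Y_{i_j}\ge-gz_j,\qquad j=0,\dots,m. \tag{12}$$

This holds at the first success of the block. Suppose that it holds at some success. It then holds for $j=m+1$ as well, since $i_{m+1}=i_m$. Because $Y_1\ge0$, the inserted values, shifted in the same way as $J$, are at least $-gr_l$.

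Fix $j\le m$. By (9), at most $i_{j+1}-i_j$ inserted values lie below $-gz_{j+1}$. By (12), at most $\nu-i_{j+1}$ old values do. Altogether at most $\nu-i_j$ values lie below this level, so $Y_{i_j}\ge-gz_{j+1}$ after the insertions. Before the next success, $Y_{i_j}$ gains at least $ga_{i_j}=g(z_{j+1}-z_j)$. This proves (12).

All inserted values, and hence all $Y_i$ at all times, are therefore at least $-g\max_lr_l\ge-b_1/s$. By (10) and Lemma 4(a), at the end of the block,

$$P(\mathcal L)\supseteq4P_0. \tag{13}$$

*Step 2: no choice of thresholds prevents this growth.* Fix a threshold scheme. We select the contents of the delivered packets one at a time. Let $X$ be the set of current states that arise from $\|x(0)\|\le1$ and produce the packets selected so far. All these trajectories share the same inputs and thresholds.

Suppose that $X$ contains a translate of $\varrho P_0$ at the start of a block. For the first block this holds with $\varrho$ small. We maintain, before attempt $k$ of the block,

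$$X\supseteq\xi+\Big(1-\frac{k}{2N}\Big)\varrho P(\mathcal L)\qquad\text{for some }\xi\in\mathbb R^n. \tag{14}$$

Between attempts, $X$ is mapped by $F$ and translated, which agrees with aging. Only successes need attention.

At a success, Lemma 4(b) provides $x^{(l)}\in P(\mathcal L)$ with $|C_lx^{(l)}|\ge2^{J_1-E}$ for each $l$. Let $U_1,\dots,U_p$ be independent and uniform on $[-1,1]$, and put

$$\xi'=\xi+\frac{\varrho}{2Np}\sum_lU_lx^{(l)}\ \in\ \xi+\frac\varrho{2N}P(\mathcal L).$$

Conditionally on all variables except $U_l$, the number $C_l\xi'$ is uniform on an interval of length at least $\varrho2^{J_1-E}/(Np)$. Sensor $l$ has fewer than $2^{R_l}$ thresholds. The probability that one of them is within $\varrho2^{\epsilon_l}$ of $C_l\xi'$ is therefore less than

$$2Np\,2^{R_l+E-gr_l}\le\frac1p,$$

by (11). Hence some $\xi'$ avoids this event for all $l$.

Let $\mathcal L'$ be the list after the insertions. By convexity, the set

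$$\xi'+\Big(1-\frac{k+1}{2N}\Big)\varrho P(\mathcal L')$$

lies in the right-hand side of (14). Its points satisfy $|C_l(x-\xi')|\le\varrho2^{\epsilon_l}$ for every $l$, so they all produce the same packet. Selecting this packet preserves (14).

By (13) and (14), $X$ contains a translate of $2\varrho P_0$ at the end of the block. Repeating the argument shows that the diameter of $X$ is unbounded. ∎

### D. Main result

**Theorem 2.** Consider the plant (1) with $(A,C)$ regular, and fix $\Delta,\eta,\kappa$. There is a constant $c$ such that the following holds for all $\tau_D,T$ with $s>0$, when every sensor has rate $R$.

(i) If
$$R\ge\frac{b_p}{s}+c\log\frac2s,$$
then a threshold scheme with uniform quantizers is stabilizing.

(ii) If (4) holds and
$$R<\frac{b_p}{s}-c\log\frac2s,$$
then no threshold scheme is stabilizing, or even keeps the state uniformly bounded.

*Proof.* Part (i) is Proposition 1 with $q=p$.

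For (ii), all $r_l$ in Proposition 2 are equal. Each step of (9) then advances by $p$ or by zero, and after a zero step it never advances again. To pass $\nu$, the running sum must reach $a_1+a_{p+1}+\dots=b_p$. So $r$ covers the unstable modes if and only if $s(R+c\Lambda)\ge b_p$. ∎

**Remark 1.** To leading order, the packet has $pb_p/s$ bits, compared with $b_1/s$ in Theorem 1. Since the $a_i$ are ordered,

$$b_1\le pb_p\le b_1+(p-1)a_1 .$$

The first inequality is strict whenever $p\ge2$ and $a_1>a_2$. The ratio $pb_p/b_1$ approaches $p$ when one mode dominates.

**Remark 2.** Fix $\tau_D>\Delta$ and offsets satisfying (4). As $R\to\infty$, the supremum of the tolerable values of $1/T+\Delta/\tau_D$ is

$$1-\frac{b_p}{R}+O\Big(\frac{\log R}{R^2}\Big).$$

This is the counterpart, for direct quantization, of the resilience curve in [4].

## IV. Unequal bit rates

### A. Threshold quantizers

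In Theorem 1, each mode is paid for by its own element. With direct quantization the rates cannot be divided so freely.

**Theorem 3.** Consider the plant (1) with $(A,C)$ regular and $p,\nu\ge2$. Order the sensors so that $R_1\ge\dots\ge R_p$. There is a constant $c$ with the following properties.

(i) Under (4), every stabilizing threshold scheme satisfies either

$$R_1\ge\frac{b_1}s-c\Lambda,$$

or both

$$R_2\ge\frac{a_1}s-c\Lambda\qquad\text{and}\qquad\sum_lR_l\ge\frac{b_1+a_1-a_2}{s}-c\Lambda .$$

(ii) If $\nu=2$, a stabilizing threshold scheme exists whenever $R_1\ge b_1/s+c\Lambda$ or $R_2\ge a_1/s+c\Lambda$.

*Proof.* (i) The vector $r$ of Proposition 2 must cover the unstable modes. If $r_2<a_1$, each step of (9) advances by at most one. Covering then requires $r_1\ge b_1$.

Suppose that $r_2\ge a_1$. Each $r_l$ is at least the sum of $a_{i_j}$ over the steps in which sensor $l$ is counted. Hence

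$$\sum_lr_l\ge\sum_j(i_{j+1}-i_j)\,a_{i_j}.$$

The right-hand side charges $a_{i_j}\ge a_i$ to each index $i\in[i_j,i_{j+1})$ with $i\le\nu$. Since $i_1\ge3$, it charges $a_1$ to index 2. It is therefore at least $b_1+a_1-a_2$. Enlarging $c$ gives (i).

(ii) Apply Proposition 1 with $q=1$ or $q=2$, noting that $b_2=a_1$. ∎

For two unstable modes, the limiting rate region is thus a union of orthants. A second sensor contributes nothing to leading order until it could handle the fastest mode alone.

### B. Modulo quantizers

The lower bound relies on the cells being intervals. A *modulo quantizer* with step $\delta_l$ sends

$$\lfloor y_l/\delta_l\rfloor\bmod2^{R_l}.$$

This is a form of binning [13], and it underlies the converters of [16]. The recursion of Section III shows that it removes the loss.

**Theorem 4.** Consider the plant (1) with $(A,C)$ regular. There is a constant $c$ such that, whenever

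$$\sum_lR_l\ge\frac{b_1}s+c\Lambda,$$

a stabilizing scheme with simultaneous modulo quantizers exists. Its steps depend only on the time and the past acknowledgments.

*Proof.* Use the blocks and the controller of Proposition 1, with $R'=b_1/s+1$. For large $c$, we have $\sum_lR_l\ge R'+p(E+1)$. We can therefore choose numbers $0\le R'_l\le(R_l-E-1)^+$ with sum $R'$. Ignore the sensors with $R'_l=0$.

Before each attempt, compute the steps in turn. For sensor $l$, put $\epsilon_l=J_1-R'_l$ and $\delta_l=\varrho2^{\epsilon_l}$, and insert $(l,0,\epsilon_l)$ before moving to the next sensor. Undo these insertions if the packet is lost. No measured value enters this computation.

The decoder processes a delivered packet in the same order. When it reaches sensor $l$, (8) and Lemma 4(a) confine $y_l$ to a known interval of length at most $2^{E+R'_l}\delta_l\le2^{R_l-1}\delta_l$. This interval meets at most $2^{R_l-1}+1\le2^{R_l}$ consecutive cells. The residue therefore identifies the cell, and (8) is preserved.

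Each insertion lowers the largest of $J_1,\dots,J_n$ by $R'_l$. Lemma 5 applies to these $n$ numbers with $b=b_1$. The rest of the proof of Proposition 1 is unchanged. ∎

## V. Numerical example

Let

$$A=\begin{bmatrix}3&1\\1&3\end{bmatrix},\qquad B=C=I,\qquad\Delta=0.1 .$$

The eigenvalues are 4 and 2, with eigenvectors $(1,1)^{\mathsf T}$ and $(1,-1)^{\mathsf T}$. Thus $a_1\approx0.577$ and $a_2\approx0.289$.

This plant is regular. If the two ages in (3) differ, the smaller term of the determinant is at most $e^{-0.2}$ times the larger in modulus. If they agree, the sensors differ and the two terms have the same sign.

Fix $\tau_D=1$, $\eta=3$ and $\kappa=1.5$, so that (4) holds, and let $1/T\uparrow0.9$. The table gives the limit of $s(R_1+R_2)$ for several divisions of the packet, computed from Theorems 3 and 4.

| $R_1:R_2$ | Threshold quantizers (minimum) | Modulo quantizers (achieved) |
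|---|---|---|
| $1:0$ | 0.866 | 0.866 |
| $2:1$ | 1.298 | 0.866 |
| $3:2$ | 1.443 | 0.866 |
| $1:1$ | 1.154 | 0.866 |

Theorem 1 achieves 0.866 with the division $2:1$ in Jordan coordinates. In the physical coordinates, the same division needs 50% more bits in the limit, however the thresholds are chosen.

## VI. Conclusions

For almost every plant, and for DoS offsets satisfying (4), we determined the leading term of the rate needed by equal-rate threshold quantizers under heavy attacks. It is governed by the sum of every $p$-th unstable growth rate. Nonuniform thresholds do not reduce this term, whereas modulo quantizers reduce the total to that of the transformed scheme in [4].

The constants depend on the plant and have not been optimized, so the results are informative when $s$ is small. Three cases remain open: plants that are not regular, plants with noise, and the exact region for unequal rates with three or more unstable modes. In the last case, Propositions 1 and 2 need not match.

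## Appendix

*Proof of Lemma 1.* Almost every $A$ has simple eigenvalues. Near such a matrix, choose the eigenvalues and eigenvectors smoothly and compatibly with complex conjugation. Put

$$w_i=e^{-\lambda_i\Delta},\qquad g_{li}=C_lv_i.$$

Let $\zeta$ be the real vector consisting of the real variables among these, together with the real and imaginary parts of one member of each conjugate pair. The map $(A,C)\mapsto\zeta$ is a submersion: the eigenvalues can be varied freely, and $C\mapsto(g_{li})$ is a linear isomorphism for fixed $A$. Preimages of null sets are therefore null.

Clearly $g_{li}\ne0$ almost everywhere. We prove (3) for any fixed set of $d\le n$ columns and almost every $\zeta$ in any fixed cube.

Let $f$ be a complex-valued polynomial in $\zeta$ of degree at most $M$. On a line parallel to a coordinate axis, $f$ either vanishes identically or satisfies $|f'/f|\le M/\mathrm{dist}(\cdot,\text{roots})$. By Fubini's theorem, for each coordinate $\zeta_j$ and each $\theta>0$,

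$$\mathrm{meas}\{\zeta\text{ in the cube}:\ |\partial f/\partial\zeta_j|>\theta|f|\}=O(M^2/\theta). \tag{15}$$

Here and below, the implied constants depend only on the cube, $n$ and $p$.

Now let $f=\det[g_{l_r,i}\,w_i^{\alpha_r}]$, with ages at most $N$. Its degree is at most $n(N+1)$. Treat the $w_i$ and $g_{li}$ as independent formal variables. Since the pairs $(l_r,\alpha_r)$ are distinct, the $d!$ terms of $f$ are distinct monomials with coefficients $\pm1$.

Fix one of these monomials. For each other monomial, choose a variable $z$ whose exponent $\beta$ in that monomial differs from its exponent in the fixed one. Apply the operator $z\,\partial/\partial z-\beta$. After these $d!-1$ operations, a nonzero integer multiple of the fixed monomial remains. No operation raises the degree. Each formal derivative is a real partial derivative or a Wirtinger derivative, so it is controlled by the partial derivatives in $\zeta$.

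Apply (15) with $\theta=N^{n+4}$ to all the intermediate polynomials, for all monomials and all choices of pairs. There are $O(N^n)$ such polynomials, so the exceptional sets have total measure $O(N^{-2})$. Outside them, each operation multiplies the modulus by at most $O(\theta)$. Every monomial of every such $f$ then has modulus at most $O(\theta^{\,n!})\,|f|$.

By the Borel–Cantelli lemma, for almost every $\zeta$ this holds for all $N$ beyond some $N_0$. For $2\le N<N_0$, use the estimate at $N_0$ and enlarge $c_0$. Hence almost every pair $(A,C)$ is regular.

By Fubini's theorem, there is a matrix $C^0$ of full row rank for which $(A,C^0)$ is regular for almost every $A$. Regularity is invariant under $(A,C)\mapsto(SAS^{-1},CS^{-1})$. Every $p\times n$ matrix of full row rank equals $C^0S^{-1}$ for some invertible $S$, and the lemma follows. ∎

## References

[1] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, vol. 49, 2004.

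[2] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

[3] C. De Persis and P. Tesi, "Input-to-state stabilizing control under denial-of-service," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[4] S. Feng, A. Cetinkaya, H. Ishii, P. Tesi, and C. De Persis, "Data rates for stabilizing control under denial-of-service attacks," arXiv:1809.04892, 2018.

[5] S. Feng, A. Cetinkaya, H. Ishii, P. Tesi, and C. De Persis, "Networked control under DoS attacks: Tradeoffs between resilience and data rate," *IEEE Trans. Autom. Control*, vol. 66, pp. 460–467, 2021.

[6] S. Feng, A. Cetinkaya, H. Ishii, P. Tesi, and C. De Persis, "Resilient quantized control under denial-of-service: Variable bit rate quantization," *Automatica*, 2022.

[7] D. Liberzon, "On stabilization of linear systems with limited information," *IEEE Trans. Autom. Control*, vol. 48, 2003.

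[8] M. Wakaiki, A. Cetinkaya, and H. Ishii, "Stabilization of networked control systems under DoS attacks and output quantization," arXiv:1709.08149.

[9] W. Liu, J. Sun, G. Wang, F. Bullo, and J. Chen, "Resilient control under quantization and denial-of-service: Co-designing a deadbeat controller and transmission protocol," arXiv:2103.11862.

[10] K. Okano and H. Ishii, "Minimum data rate for stabilization of linear systems with parametric uncertainties," arXiv:1405.5932.

[11] M. Casini, A. Garulli, and A. Vicino, "Adaptive threshold selection for set membership state estimation with quantized measurements," arXiv:2311.00611.

[12] A. S. Matveev and A. V. Savkin, "Multirate stabilization of linear multiple sensor systems via limited capacity communication channels," *SIAM J. Control Optim.*, vol. 44, 2005.

[13] S. Yüksel and T. Başar, "Communication constraints for decentralized stabilizability with time-invariant policies," *IEEE Trans. Autom. Control*, vol. 52, 2007.

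[14] M. Akian, R. Bapat, and S. Gaubert, "Perturbation of eigenvalues of matrix pencils and the optimal assignment problem," *C. R. Math. Acad. Sci. Paris*, vol. 339, 2004.

[15] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, vol. 74, 2008.

[16] O. Ordentlich, G. Tabak, P. K. Hanumolu, A. C. Singer, and G. W. Wornell, "A modulo-based architecture for analog-to-digital conversion," *IEEE J. Sel. Topics Signal Process.*, vol. 12, 2018.
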